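\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Moment inequalities on a grid]{Moment inequalities on a grid: polynomial-size linear descriptions of cyclic polytopes with equally spaced nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{moment inequalities; cyclic polytope; extension complexity; logarithmic capacity; relative divergence.}
\subjclass{60E15, 52B12, 90C05}

\newtheorem{lemma}{Lemma}[section]
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\begin{document}

\begin{abstract}
We prove that every linear inequality between the first $d$ moments of a random variable with values in $\{0,\dots,N-1\}$ is a non-negative combination of $(d\log N)^{O(1)}$ fixed inequalities involving auxiliary expectations. Thus the cyclic polytope with these nodes has linear extension complexity polynomial in $d$ and $\log N$. The earlier bound was $O(\log N)^{\lfloor d/2\rfloor}$. The same holds for trigonometric moments on the $N$-th roots of unity. As a consequence, the positive semi-definite Toeplitz matrices of order $d$ with unit diagonal can be approximated within $\varepsilon$ by a linear program of size polynomial in $d$ and $\log(1/\varepsilon)$. We give an application to relative divergences of type $s$ for laws with bounded likelihood ratio.
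\end{abstract}

\maketitle

\section{Introduction}

A standard way to prove an inequality between moments is to integrate a square. Simi\'c \cite{s1,s2} applied it to the differences
$$
\lambda_s=\frac{EX^s-(EX)^s}{s(s-1)} .
$$
From the positive semi-definite forms $\sum u_iu_j\lambda_{(s_i+s_j)/2}$ he derived inequalities of the first, second and third order, and from these, relations between divergences in Information Theory. His successive refinements lead to a general question. How long must a list of moment inequalities be, if it is to imply all the others? We study this question for lists of \emph{linear} inequalities, in which auxiliary expectations may occur.

For laws on a compact interval, two Hankel forms describe all vectors $(EX,\dots,EX^d)$, see \cite{ks}. For integer-valued variables they do not suffice, since $E(X-a)(X-a-1)\ge0$ for every integer $a$. If $X$ takes values in $\{0,\dots,N-1\}$, its moment vectors fill the \emph{cyclic polytope}
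$$
C(N,d)=\conv\{(t,t^2,\dots,t^d):\ t=0,1,\dots,N-1\}.
$$
This polytope underlies the discrete moment problem and the sharp Bonferroni inequalities \cite{pr,ikls}. For fixed $d$, the number of its facets has order $N^{\lfloor d/2\rfloor}$.

Auxiliary variables can shorten such a list. The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least $r$ such that $P$ is an affine image of a polyhedron given by $r$ linear inequalities and any number of linear equations \cite{y}. The best upper bound known to us is due to Bogomolov, Fiorini, Maksimenko and Pashkovich \cite{bfmp}.

\medskip

{\bf Theorem A} {\it For $d\ge2$ we have $\xc C(N,d)\le O(\log N)^{\lfloor d/2\rfloor}$.}

\medskip

This bound is exponential in $d$. It improves the trivial bound $N$ only when $d=O(\log N/\log\log N)$. There is a related polytope,
$$
TC(N,2d)=\conv\Big\{\Big(\cos\frac{2\pi jt}{N},\sin\frac{2\pi jt}{N}\Big)_{j=1}^d:\ t=0,\dots,N-1\Big\},
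$$
for which Fawzi, Saunderson and Parrilo \cite{fsp} avoided the exponential growth by using semi-definite forms.

\medskip

{\bf Theorem B} {\it If $d$ divides $N$ and $N>2d$, then $TC(N,2d)$ is a projection of the solution set of a linear matrix inequality of size $O(d\log(N/d))$.}

\medskip

We show that linear inequalities alone give descriptions of both polytopes whose size is polynomial in $d$ and $\log N$. For $C(N,d)$ we know of no earlier bound of this kind, even with semi-definite forms allowed.

\section{Results}

Throughout, $C$ denotes an absolute constant, which may differ between statements. The constants implied by $O(\cdot)$ are also absolute.

\medskip

{\bf Theorem 1} {\it For all $N>d\ge2$,
$$
\xc C(N,d)\le (d\log_2N)^{C}.
$$}

The polytope has dimension $d$ and $N$ vertices, and a polyhedron given by $r$ inequalities has at most $2^r$ non-empty faces. Hence $\xc C(N,d)\ge\max(d,\log_2N)$. So Theorem 1 is best possible up to the value of $C$, in the whole range of $d$ and $N$. Some condition on the nodes is needed: already for $d=2$, suitable sets of $N$ integer nodes require $\Omega(\sqrt{N/\log N})$ inequalities \cite{frt}.

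Theorem 1 is a special case of a result on exponential polynomials. We say that $V$ is a \emph{space of type $(n,\Delta)$} if it consists of all real solutions of a homogeneous linear differential equation of order $n$ with constant real coefficients, whose characteristic roots include $0$ and have modulus at most $\Delta$. Such a space contains the constants and is closed under translation and differentiation. Its elements extend to entire functions.

\medskip

{\bf Theorem 2} {\it Let $N\ge2$, $\Lambda\ge0$, and let $V$ be of type $(n,\Lambda/N)$. There is a family $\mathcal G$ of non-negative functions on $\{0,\dots,N-1\}$, with
$$
|\mathcal G|\le(n+\Lambda+\log_2N)^C,
$$
such that every $f\in V$ which is non-negative on $\{0,\dots,N-1\}$ agrees there with a non-negative combination of members of $\mathcal G$. Consequently, for any $f_1,\dots,f_m\in V$,
$$
\xc\conv\{(f_1(t),\dots,f_m(t)):t=0,\dots,N-1\}\le(n+\Lambda+\log_2N)^C .
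$$}

In other words, the inequalities $Eg(X)\ge0$, $g\in\mathcal G$, imply by addition every valid inequality $Ef(X)\ge0$ with $f\in V$.

\medskip

{\bf Corollary 1} {\it Let $N>d\ge2$ and fix an integer $a$. As $X$ runs over the variables with values in $\{0,\dots,N-1\}$, the vectors
$$
(EX,\dots,EX^d,\ \Pr\{X\ge a\})
$$
form a polytope of extension complexity at most $(d\log_2N)^C$.}

\medskip

Thus the sharp Bonferroni bounds of degree $d$ are the values of linear programs whose size is polynomial in $d$ and in the logarithm of the number of events.

\medskip

{\bf Corollary 2} {\it For $N>2d\ge2$ we have $\xc TC(N,2d)\le(d\log_2N)^C$.}

\medskip

A grid of exponentially many points costs only a polynomial number of inequalities. We therefore obtain very accurate descriptions for laws on an interval as well.

\medskip

{\bf Theorem 3} {\it Let $V$ be of type $(n,\Lambda)$, let $f_1,\dots,f_m\in V$, and put
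$$
\cM=\conv\{(f_1(x),\dots,f_m(x)):0\le x\le1\}.
$$
For $0<\varepsilon\le1/2$ there is a polytope $P$ with
$$
P\subset\cM\subset P+\varepsilon(\cM-\cM),\qquad \xc P\le\big(n+\Lambda+\log_2(1/\varepsilon)\big)^C .
$$}

{\bf Corollary 3} {\it Let $\mathcal S_d$ be the set of Hermitian Toeplitz matrices $A$ of order $d+1\ge2$, with zero diagonal, such that $I+A$ is positive semi-definite. For $0<\varepsilon\le1/2$ there is a polytope $P$ with
$$
(1-\varepsilon)\mathcal S_d\subset P\subset\mathcal S_d,\qquad \xc P\le\big(d+\log_2(1/\varepsilon)\big)^C .
$$}

Ben-Tal and Nemirovski \cite{bn} found approximations of this kind for Euclidean balls. They do not exist for the body of all positive semi-definite matrices of trace one, even when $\varepsilon$ is fixed \cite{f}.

\medskip

{\bf Remark 1} In Theorem 2 one cannot replace $\Lambda$ by $\log(1+\Lambda)$. An example is given at the end of Section 3.

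\medskip

{\bf Remark 2} The family $\mathcal G$ is found by a random choice, and the proof gives a very large value of $C$. We make no claim of practical efficiency. The best exponent remains an open problem.

\section{Proofs}

We cut the grid into a small number of dyadic intervals on which $f$ is almost constant. The indicators of these intervals cannot be put into $\mathcal G$, because as $f$ varies there are too many of them. We replace each by the indicator of a larger set, taken from a small fixed family, such that $f$ is much larger at the added points. The Main Lemma provides these sets. The proof of Theorem 2 then shows that the errors caused by the added points can be absorbed exactly.

Several known ideas are used. Isolation by random parities goes back to Valiant and Vazirani \cite{vv}, and the passage to a small sample is Newman's argument \cite{n}. The comparison of energies on a tree and on an interval is that of Benjamini and Peres \cite{bp}. Lemma \ref{wiener} is an estimate of Wiener--Maz'ya type, and Lemma \ref{filter} was suggested by the link between capacity and percolation found by Lyons \cite{l}. The digit-by-digit estimate (11) is close in spirit to an argument of Hrube\v s \cite{h}. Our first lemma is a form of a classical estimate for exponential polynomials, cf.\ \cite{t}.

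\begin{lemma}\label{growth}
Let $N\ge1$ and let $V$ be of type $(n,\Lambda/N)$. There is a number
$$
D=O\big(n\log(2N+\Lambda)+\Lambda\big),\qquad D\ge\max(2,n,\log_2N),
$$
such that every non-zero $f\in V$ has at most $D/2$ zeros in $[0,N]$ and satisfies
$$
\max_{|z|\le10N}|f(z)|\le e^D\max_{[a,a+1]}|f|\qquad(0\le a\le N-1).\eqno(1)
$$
\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_n$ be the characteristic roots. Put $\Delta=\Lambda/N$ and $M(r)=\max_{|z-a|\le r}|f(z)|$. Newton's interpolation formula for the operator $e^{z\partial}$ gives
$$
f(a+z)=\sum_{k=0}^{n-1}e_k(z)\,\big((\partial-\rho_1)\cdots(\partial-\rho_k)f\big)(a),
$$
where $e_k(z)$ is the divided difference of $\rho\mapsto e^{\rho z}$ at $\rho_1,\dots,\rho_{k+1}$. The Hermite--Genocchi formula gives $|e_k(z)|\le|z|^ke^{\Delta|z|}/k!$. By Cauchy's estimates the other factor has modulus at most $(1+\Delta)^kk!\,M(1)$. Hence
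$$
M(11N)\le BM(1),\qquad B=n(11N+11\Lambda)^ne^{11\Lambda}.
$$
Let $m=\max_{[a,a+1]}|f|$. The two-constants theorem \cite{r}, applied in the disc $|z-a|<2$ slit along $[a,a+1]$, gives
$$
M(1)\le m^\omega M(2)^{1-\omega}\le m^\omega M(11N)^{1-\omega}
$$
with an absolute $\omega\in(0,1)$. So $M(11N)\le B^{1/\omega}m$, which proves (1).

By (1) there is $x\in[0,1]$ with $|f(x)|\ge e^{-D}\max_{|z|\le10N}|f|$. Jensen's formula in the disc $|z-x|\le9N$ bounds the number of zeros in $[0,N]$ by $D/\log9\le D/2$.
\end{proof}

Until the proof of Theorem 2, let $N=2^h$ with $h\ge1$, and let $V$ and $D$ be as in Lemma \ref{growth}. Put
$$
\Omega=\{0,\dots,N-1\},\qquad\theta=\frac1{2D},\qquad Q=72D^5 .
$$
We identify $t=\sum_{j=1}^h t_j2^{h-j}\in\Omega$ with its vector of digits $(t_1,\dots,t_h)\in\mathbb F_2^h$.

A \emph{cell of depth $l$} is obtained by fixing $t_1,\dots,t_l$. It has the form $c=\{a,\dots,a+w_l-1\}$ with $w_l=2^{h-l}$, and we write $\bar c=[a,a+w_l]$. The cells form a binary tree with root $\Omega$. The parent of $c$ is denoted by $\hat c$.

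Call $f\in V$ \emph{admissible} if it is non-constant and non-negative on $\Omega$. For such $f$ put
$$
y_c=\max_cf,\qquad Y_c=\max_{\bar c}|f|\ge y_c .
$$
A cell is \emph{flat} if $\min_cf\ge(1-\theta)y_c$. In particular, one-point cells are flat. Let $\cT_f$ be the tree obtained by starting from $\Omega$ and repeatedly splitting every cell that is not flat. Its leaves are flat, and its other vertices are not.

\begin{lemma}\label{tree}
For admissible $f$ we have $|\cT_f|\le9D^4$.
\end{lemma}

\begin{proof}
Fix a depth. The function $ff'$ has at most $D$ zeros in $[0,N]$, and at most $2D$ intervals $\bar c$ contain one of them. The remaining intervals $\bar c$ lie in at most $D+1$ intervals on which $|f|$ is monotone. In each of these, the numbers $\log Y_c$ of two non-flat cells differ by at least $\theta$. By (1), all the numbers $\log Y_c$ lie in an interval of length $D$. So the number of non-flat cells of this depth is at most
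$$
2D+(D+1)(2D^2+1)\le4D^3 .
$$
Therefore $|\cT_f|\le1+8hD^3\le9D^4$.
\end{proof}

\begin{lemma}[Main Lemma]\label{main}
There is a family $\cH_0$ of $D^{O(1)}$ linear maps from $\mathbb F_2^h$ to $\mathbb F_2^r$, with $r=O(\log D)$, which has the following property. For every admissible $f$ and every $c\in\cT_f$, some fibre $G$ of a map in $\cH_0$ satisfies
$$
c\subset G,\qquad f>Qy_c\ \text{ on }G\setminus c .
$$
\end{lemma}

The proof needs two further lemmas. Let $\cE$ be a set of cells of depth $k\ge1$. Define the \emph{conductance} $\gamma(b)\in[0,1]$ of a cell $b$ of depth at most $k$ as follows. At depth $k$, let $\gamma$ be the indicator of $\cE$. If $b$ has smaller depth and children $b',b''$, put
$$
\gamma(b)=\frac{\gamma(b')+\gamma(b'')}{1+\gamma(b')+\gamma(b'')},
\quad\text{so that}\quad
\gamma(b')+\gamma(b'')=\frac{\gamma(b)}{1-\gamma(b)}.\eqno(2)
$$
For $c\in\cE$ let $\Omega=c_0\supset c_1\supset\dots\supset c_k=c$ be the path to $c$, and set
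$$
\gamma_l=\gamma(c_l),\qquad W(\cE,c)=\sum_{l=0}^k\gamma_l .
$$
By (2) we have $\gamma_l\ge1/(k-l+1)$.

\begin{lemma}\label{wiener}
Let $f$ be admissible, let $c\in\cT_f$ have depth $k\ge1$, and put $y=QY_c$. Let $\cE$ be the set of cells $b$ of depth $k$ with $Y_b\le y$. Then $c\in\cE$ and $W(\cE,c)=O(\log D)$.
\end{lemma}

\begin{proof}
Clearly $y>0$ and $c\in\cE$. Fix $x_0\in\bar c$ and put
$$
u(z)=\log^+\frac{|f(z)|}{y},\qquad m_l=\max_{|z-x_0|\le2w_l}u(z)\quad(-2\le l\le k),
$$
where $w_l=2^{h-l}$ also for negative $l$. The function $u$ is continuous and subharmonic. The sequence $m_l$ is non-increasing, and $m_{-2}\le D$ by (1). We first show that
$$
m_l\le e^{-\gamma_l/10}\,m_{l-2}\qquad(0\le l\le k).\eqno(3)
$$

Let $F$ be the union of the intervals $\bar b$ with $b\in\cE$, $b\subset c_l$. Then $u=0$ on $F$. Define a probability measure $\nu$ on $F$ as follows. Give mass one to $c_l$, divide the mass of each cell between its children in proportion to their conductances, and at depth $k$ spread it uniformly over $\bar b$. Induction from depth $k$, using (2), gives
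$$
\sum_b\nu(\bar b)^2=1/\gamma_l,
$$
where $b$ runs over the cells $b\subset c_l$ of depths $l,\dots,k$.

Let $q_j$ be the sum of the squared masses of the $2^j$ equal parts of $\bar c_l$. We have just found that $q_0+\dots+q_{k-l}=1/\gamma_l$. Also $q_{j+1}=q_j/2$ for $j\ge k-l$, so $\sum_jq_j\le2/\gamma_l$. Two points at distance less than $2^{-j}w_l$ lie in equal or adjacent parts, and such pairs have $\nu\times\nu$-measure at most $3q_j$. Hence
$$
\iint\log\frac{w_l}{|x-x'|}\,d\nu(x)\,d\nu(x')\le3\log2\sum_{j\ge0}q_j\le\frac5{\gamma_l}.
$$
Let $\mu$ be the equilibrium measure of $F$, that is, the probability measure on $F$ of least logarithmic energy. Frostman's theorem \cite{r} says that the potential $\int\log(1/|z-x|)\,d\mu(x)$ is nowhere larger than this energy. Therefore
$$
U(z):=\int\log\frac{7w_l}{|z-x|}\,d\mu(x)\le\log7+\frac5{\gamma_l}\le\frac7{\gamma_l}\qquad(z\in\mathbb C).
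$$

The function $u+m_{l-2}\gamma_lU/7$ is subharmonic in $\{|z-x_0|<8w_l\}\setminus F$. Its upper limits at the boundary are at most $m_{l-2}$, because $U\le0$ on the circle and $u=0$ on $F$. So it is at most $m_{l-2}$ throughout. On the circle $|z-x_0|=2w_l$ we have $U\ge\log(7/3)>7/10$, and hence $u\le(1-\gamma_l/10)m_{l-2}$. This proves (3).

Next we bound $m_l$ from below. The parent $\hat c$ is not flat, so it contains a point $t$ with $0\le f(t)<(1-\theta)Y_{\hat c}$. Since $|f|$ takes the value $Y_{\hat c}$ on $\bar c_{k-1}$, there is $\xi\in\bar c_{k-1}$ with
$$
|f'(\xi)|\ge\theta Y_{\hat c}/(2w_k)\ge\theta Y_c/(2w_k).
$$
For $0\le l<k$, Cauchy's estimate gives $|f'(\xi)|\le ye^{m_l}/w_l$. It follows that $e^{m_l}\ge2^{k-l}\theta/(2Q)$. Thus $m_l\ge1$ for $0\le l\le k-s$, where
$$
s=\lceil\log_2(2eQ/\theta)\rceil=O(\log D).
$$

If $k<s$, then $W(\cE,c)\le s$. Otherwise we multiply the inequalities (3) for $l=0,\dots,k-s$ and obtain
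$$
\exp\Big(\frac1{10}\sum_{l=0}^{k-s}\gamma_l\Big)\le\frac{m_{-2}\,m_{-1}}{m_{k-s-1}\,m_{k-s}}\le D^2 .
$$
So $W(\cE,c)\le20\log D+s$.
\end{proof}

A \emph{filter of depth $l$} is a pair of independent, uniformly random linear forms over $\mathbb F_2$ in the digits $t_1,\dots,t_l$. It is constant on every cell of depth at least $l$. It \emph{separates} two such cells if its values on them differ. Two distinct cells of depth $l$ are separated with probability $3/4$.

A \emph{schedule} is a sequence $s_0,\dots,s_J\in\{1,2,4,\dots\}$ with $J\ge1$, $s_J=1$ and $s_0+\dots+s_{J-1}\le h$. Put $l_i=s_0+\dots+s_{i-1}$. For each $i<J$, the schedule prescribes
$$
3+|\log_2(s_{i+1}/s_i)|
$$
filters of depth $l_{i+1}$, all filters being independent. Their total number is the \emph{cost} of the schedule.

Since $s_J=1$, a schedule is determined by the integers $\log_2(s_{i+1}/s_i)$. Write each of them as a string of signs $+$ or $-$ followed by a comma. This shows that there are at most $3^{T+1}$ schedules of cost at most $T$.

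\begin{lemma}\label{filter}
Let $\cE$ be any set of cells of depth $k\ge1$, let $c\in\cE$, and put $W=W(\cE,c)$. There is a schedule with $l_J=k$ and cost at most $76W$ such that, with probability at least $2^{-76W}$, every cell of $\cE\setminus\{c\}$ is separated from $c$ by one of its filters.
\end{lemma}

\begin{proof}
Start with $l_0=0$. Let $s_i$ be the largest power of two not exceeding $\max(1,1/(2\gamma_{l_i}))$, and put $l_{i+1}=l_i+s_i$ as long as $l_i<k$. Since $\gamma_l\ge1/(k-l+1)$, we never pass $k$. The process ends with $l_J=k$ and $s_J=1$. Moreover,
$$
1/4<s_i\gamma_{l_i}\le1 .\eqno(4)
$$

\emph{The cost.} By (2),
$$
\gamma_{l+1}/\gamma_l\le\min\big(1/(1-\gamma_l),\,1/\gamma_l\big)\le e^{2\gamma_l}.
$$
So the positive increments of $\log\gamma_l$ add up to at most $2W$. As $\gamma_k=1\ge\gamma_0$, the total variation of $\log\gamma_l$ is at most $4W$.

Consider a block $l_i\le l<l_{i+1}$. If $\gamma_l\ge\gamma_{l_i}/2$ throughout, then by (4) the block contributes at least $1/8$ to $W$. Otherwise it contributes at least $\log2$ to the variation. Hence $J\le8W+4W/\log2\le14W$. By (4) again,
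$$
|\log_2(s_{i+1}/s_i)|\le2+|\log_2(\gamma_{l_{i+1}}/\gamma_{l_i})|.
$$
So the cost is at most $5J+4W/\log2\le76W$.

\emph{Growth of conductances.} Suppose that some cells of the same depth, less than $k$, have total conductance $\sigma<1$. By (2), their children have total conductance $\sigma'\le\sigma/(1-\sigma)$. That is, $1/\sigma'\ge1/\sigma-1$, and $\sigma'=0$ if $\sigma=0$. Consequently, if the total is at most $1/(2s)$, then $s$ levels lower it is at most $1/s$.

In particular, the subcells of $c_{l_i}$ of depth $l_{i+1}$ have total conductance at most $2/s_i$. This follows from the preceding statement when $\gamma_{l_i}\le1/2$. In the other case $s_i=1$ and there are only two subcells.

\emph{The filters.} Apply the filters in order of depth. At depth $l_i$, call a cell other than $c_{l_i}$ a \emph{survivor} if no filter applied so far separates it from $c_{l_i}$. Call a filter \emph{successful} if it reduces the total conductance of the survivors to at most half of its previous value. Given the earlier filters, each survivor remains one with probability $1/4$. By Markov's inequality the filter is successful with conditional probability at least $1/2$. So all filters are successful with probability at least $2^{-76W}$.

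We claim that in this event, after the filters of depth $l_i$, the survivors have total conductance at most $1/(2s_i)$. For $i=0$ there are no survivors. Assume the claim for some $i<J$ and pass to depth $l_{i+1}$. The survivors are now subcells of the old survivors or of $c_{l_i}$. Their total conductance is at most $1/s_i+2/s_i<4/s_i$. The prescribed number of halvings reduces it to at most $1/(2s_{i+1})$, which proves the claim.

At depth $k$ the total is at most $1/2$. Each cell of $\cE$ has conductance one, so none of them is a survivor.
\end{proof}

\begin{proof}[Proof of the Main Lemma]
The zero map serves for the root $c=\Omega$. For the other cells, let $W_0=O(\log D)$ be the bound of Lemma \ref{wiener}. Form a random linear map $H$ as follows. Choose uniformly a schedule of cost at most $76W_0$. Take its filters, together with $\lceil\log_2(4D)\rceil$ further independent filters of depth $l_J$. Let all these linear forms be the coordinates of $H$, and add zero forms to reach a fixed number $r=O(\log D)$. The law of $H$ does not depend on $f$ or $c$.

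Let $f,c,k,y,\cE$ be as in Lemma \ref{wiener}, and put
$$
B=\{t\in\Omega:f(t)\le y\}.
$$
Say that $H$ is \emph{good for $(c,B)$} if it is constant on $c$ and does not take the same value anywhere on $B\setminus c$. Since $y\ge Qy_c$, the fibre of such a map that contains $c$ is as required.

If a cell $b\notin\cE$ of depth $k$ meets $B$, then $\bar b$ contains a zero of $f-y$ or $f+y$. There are at most $2D$ such cells. When $l_J=k$, the further filters separate all of them from $c$ with probability at least $1/2$. Together with Lemma \ref{filter}, this shows that $H$ is good for $(c,B)$ with probability at least
$$
\delta=3^{-76W_0-1}\,2^{-76W_0-1}=D^{-O(1)} .
$$

The indicator of $B$ changes its value at most $D$ times, because $f-y$ has at most $D/2$ zeros in $[0,N]$. So, over all admissible $f$, at most $4N(N+1)^D=e^{O(D^2)}$ pairs $(c,B)$ occur. Take $m$ independent copies of $H$. The probability that some pair has no good copy is at most $e^{O(D^2)-\delta m}$. This is less than one for a suitable $m=D^{O(1)}$.
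\end{proof}

\begin{proof}[Proof of Theorem 2]
The set $\{0,\dots,N-1\}$ splits into at most $1+\log_2N$ intervals whose lengths $N'$ are powers of two. The space $V$ is translation invariant and is also of type $(n,\Lambda/N')$. Families for the separate intervals can be extended by zero and united, and an interval of length one needs a single function. So we may assume that $N=2^h$ with $h\ge1$. Since $D=O((n+\Lambda+h)^2)$, it is enough to find a family of size $D^{O(1)}$. We write $[\,\cdot\,]$ for the indicator of a condition.

\smallskip
\emph{Step 1. The family $\mathcal G$.} For a linear map $H$ on $\mathbb F_2^h$ put
$$
H^{(j)}t=H(t_1,\dots,t_j,0,\dots,0)\qquad(0\le j\le h).
$$
Let $\cH$ consist of the maps in $\cH_0$, the digit maps $t\mapsto t_j$, and all their truncations $H^{(j)}$. Then $\cH$ is closed under truncation. It has $D^{O(1)}$ members, and each has $D^{O(1)}$ fibres. Call a function on $\Omega$ \emph{simple} if it is determined by the values of at most eight maps from $\cH$.

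For $0\le l\le h$, let $V_l$ be the space of functions $t\mapsto v(t\bmod w_l)$ on $\Omega$, where $v\in V$. It contains the constants and has dimension at most $D$. Choose interpolation nodes in $\Omega$ that maximize the modulus of the interpolation determinant of $V_l$. By Cramer's rule the Lagrange basis $(\varphi_{l,i})_i$ for these nodes satisfies $|\varphi_{l,i}|\le1$. The coordinates of $v\in V_l$ in this basis are values of $v$.

Let $\mathcal G$ consist of all functions
$$
\mathbf 1_A\cdot(1\pm\varphi_{l,i}),
$$
where $A$ is an intersection of fibres of eight maps from $\cH$, not necessarily distinct. These functions are non-negative, and $|\mathcal G|=D^{O(1)}$.

Let $\cL$ be a linear functional on $\mathbb R^\Omega$ that is non-negative on $\mathcal G$. By Farkas' lemma it suffices to show that $\cL f\ge0$ for every $f\in V$ that is non-negative on $\Omega$. We have $|\cL(\mathbf 1_A\varphi_{l,i})|\le\cL\mathbf 1_A$. Hence every simple function $\psi\ge0$ satisfies
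$$
\cL\psi\ge0,\qquad|\cL(\psi v)|\le D\,\max_\Omega|v|\cdot\cL\psi\quad(v\in V_l).\eqno(5)
$$
In particular, $\cL$ preserves any pointwise inequality whose two sides together involve at most eight maps from $\cH$. By (5) we may assume that $f$ is not constant.

\smallskip
\emph{Step 2. A decomposition of $f$.} Write $\cT=\cT_f$. For $c\in\cT$ let $g_c$ be the indicator of the fibre given by the Main Lemma, so that $g_\Omega=1$. Suppose $c$ has depth $l$ and least element $a$. Put
$$
\tau_c(t)=a+(t\bmod w_l),\qquad f_c=f\circ\tau_c .
$$
The map $\tau_c$ replaces the first $l$ digits of $t$ by those of $a$. By translation invariance $f_c\in V_l$, and $0\le f_c\le y_c$. For $l\ge1$ put also
$$
g_c'=g_{\hat c}\cdot[t_l=a_l],\qquad e_c=g'_c-g_c .
$$
Both $g_c$ and $g'_c$ equal one on $c$. If $t\notin c$ and $g'_c(t)=1$, then $t\notin\hat c$. Therefore
$$
t\notin c,\ g'_c(t)=1\ \Longrightarrow\ f(t)>Qy_{\hat c};
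\qquad e_c(t)\ne0\ \Longrightarrow\ f(t)>Qy_c .\eqno(6)
$$

If $c\in\cT$ is not a leaf, then
$$
g_c=\sum_{\hat b=c}g'_b,\qquad g_cf_c=\sum_{\hat b=c}g'_bf_b .
$$
Summing the second identity over the tree gives
$$
f=\sum_{c\text{ leaf}}g_cf_c+\sum_{c\ne\Omega}e_cf_c .\eqno(7)
$$
Put
$$
\Sigma=\sum_{c\text{ leaf}}y_c\,\cL g_c\ \ge0 .
$$
A leaf is flat, so $|f_c-y_c|\le y_c/(2D)$ on $\Omega$. By (5),
$$
\sum_{c\text{ leaf}}\cL(g_cf_c)\ge\Sigma/2 .\eqno(8)
$$

\smallskip
\emph{Step 3. A Markov inequality for $\cL$.} A \emph{test} is a function with values in $\{0,1\}$ that is determined by at most three maps from $\cH$. The positive and negative parts $e_c^\pm$ of $e_c$ are tests, and so are the functions $g'_c\cdot[t_j\ne a_j]$. Let $\eta\ge0$ be the least number such that
$$
y\,\cL\chi\le\eta
$$
whenever $\chi$ is a test, $y\ge0$, and $f\ge y$ on the support of $\chi$. It is finite, because there are finitely many tests. We claim that
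$$
\eta\le2\Sigma .\eqno(9)
$$

Take such a pair with $\chi\ne0$ and $y>0$. The set $\mathcal U=\{c\in\cT:y_c\ge y\}$ contains the root and is closed under passing to the parent. Let $\partial\mathcal U$ be the set of $c\in\cT\setminus\mathcal U$ with $\hat c\in\mathcal U$. Summing the identity for $g_c$ over the non-leaves in $\mathcal U$ gives
$$
1=\sum_{c\in\mathcal U,\ c\text{ leaf of }\cT}g_c+\sum_{c\in\mathcal U\setminus\{\Omega\}}e_c+\sum_{c\in\partial\mathcal U}g'_c .\eqno(10)
$$
We multiply (10) by $\chi$, apply $\cL$, and estimate the three sums.

In the first sum $\cL(\chi g_c)\le\cL g_c$ and $y_c\ge y$. So this sum contributes at most $\Sigma/y$. In the second sum, (6) gives
$$
\cL(\chi e_c)\le\cL e_c^+\le\eta/(Qy).
$$

Now let $c\in\partial\mathcal U$ have depth $l$ and least element $a$. Since $y_c<y$, the test $\chi$ vanishes on $c$. Let $H_1,H_2,H_3$ be maps that determine $\chi$. If $H_i^{(l)}t=H_i^{(l)}a$ for all $i$, then $H_it=H_i\tau_c(t)$ for all $i$, and so $\chi(t)=\chi(\tau_c(t))=0$. Thus
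$$
\chi\le\sum_{i=1}^3\big[H_i^{(l)}t\ne H_i^{(l)}a\big].
$$
Also $H_i^{(0)}=0$, and for $1\le j\le l$,
$$
\big[H_i^{(j)}t\ne H_i^{(j)}a\big]\le\big[H_i^{(j-1)}t\ne H_i^{(j-1)}a\big]+[t_j\ne a_j].
$$
After multiplication by $g'_c$, each of these inequalities involves at most eight maps. So $\cL$ preserves each of them, and we obtain
$$
\cL(\chi g'_c)\le3\sum_{j=1}^l\cL\big(g'_c\cdot[t_j\ne a_j]\big).\eqno(11)
$$
The tests on the right vanish on $c$. By (6) we have $f>Qy_{\hat c}\ge Qy$ on their supports. Hence $\cL(\chi g'_c)\le3h\eta/(Qy)$.

Adding these estimates and using Lemma \ref{tree}, we get
$$
y\,\cL\chi\le\Sigma+\frac{3h|\cT|}{Q}\,\eta\le\Sigma+\frac\eta2 .
$$
Therefore $\eta\le\Sigma+\eta/2$, which is (9).

\smallskip
\emph{Step 4. Conclusion.} By (5) and (6),
$$
|\cL(e_cf_c)|\le Dy_c\,(\cL e_c^++\cL e_c^-)\le2D\eta/Q .
$$
Now (7), (8) and (9) give
$$
\cL f\ge\frac\Sigma2-\frac{2D|\cT|}{Q}\,\eta\ge\frac\Sigma2-\frac\eta4\ge0 .
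$$
This proves the first assertion.

For the second, consider the polyhedron of all functionals $\cL$ with $\cL1=1$ and $\cL g\ge0$ for $g\in\mathcal G$. Map it by $\cL\mapsto(\cL f_1,\dots,\cL f_m)$. The image contains the polytope in question, since the polyhedron contains all point evaluations. By the first assertion, the image satisfies every affine inequality that is valid on the polytope. So the two sets are equal.
\end{proof}

\begin{proof}[Proof of Theorem 1 and Corollaries 1 and 2]
The polynomials of degree at most $d$ form a space of type $(d+1,0)$. This gives Theorem 1. The trigonometric polynomials of degree at most $d$ and period $N$ form a space of type $(2d+1,2\pi d/N)$. This gives Corollary 2.

For Corollary 1, take the families of Theorem 2 for the two parts $t<a$ and $t\ge a$ of the grid, and extend them by zero. A part with at most one point needs at most one function. The union of the two families generates every non-negative function that is a polynomial of degree at most $d$ on each part. The last paragraph of the preceding proof now applies.
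\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $D_1$ be the number given by Lemma \ref{growth} for $N=1$. For $f\in V$, apply (1) and Cauchy's estimate to $f-\min_{[0,1]}f$. We get
$$
\max_{[0,1]}|f'|\le e^{D_1}\big(\max_{[0,1]}f-\min_{[0,1]}f\big).
$$
Take $N=\lceil e^{D_1}/\varepsilon\rceil$, and let $P$ be the convex hull of the points of the curve with $x=t/N$, $t=0,\dots,N-1$. Then
$$
\max_{[0,1]}f\le\max_tf(t/N)+\varepsilon\big(\max_{[0,1]}f-\min_{[0,1]}f\big).
$$
For $f=\sum u_if_i$, this is the inequality between support functions that expresses $\cM\subset P+\varepsilon(\cM-\cM)$. The functions $t\mapsto f(t/N)$ form a space of type $(n,\Lambda/N)$, and $\log N=O(D_1+\log(1/\varepsilon))$. Theorem 2 gives the bound for $\xc P$.
\end{proof}

\begin{proof}[Proof of Corollary 3]
By the Carath\'eodory--Toeplitz theorem \cite{ks}, $\mathcal S_d$ is linearly isomorphic to the convex hull of the curve $(e^{2\pi ijx})_{j=1}^d$, $0\le x\le1$. The eigenvalues of $A\in\mathcal S_d$ are at least $-1$ and have sum zero, so they are at most $d$. Hence $-\mathcal S_d\subset d\,\mathcal S_d$ and $\mathcal S_d-\mathcal S_d\subset(d+1)\mathcal S_d$.

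Theorem 3, with $\varepsilon/(d+1)$ in place of $\varepsilon$, gives $P\subset\mathcal S_d\subset P+\varepsilon\mathcal S_d$. Comparing support functions, we get $(1-\varepsilon)\mathcal S_d\subset P$.
\end{proof}

\begin{proof}[Proof of Remark 1]
Let $q_1,\dots,q_r$ be the first $r$ odd primes. Put $N=q_1\cdots q_r$ and $\zeta_j=e^{2\pi i/q_j}$. The real and imaginary parts of $\zeta_j^t$ and $\zeta_j^t\zeta_k^t$ lie in a space of type $(n,\Lambda/N)$ with $n=O(r^2)$ and $\Lambda=2\pi N$. Here $\log N=O(r\log r)$.

In the corresponding polytope, the points with $\zeta_j^t\in\{1,\zeta_j\}$ for all $j$ span a face. On these points the numbers $\beta_j=(\zeta_j^t-1)/(\zeta_j-1)$ run through all of $\{0,1\}^r$, by the Chinese remainder theorem. The $\beta_j$ and their pairwise products are affine functions of the coordinates. So the face maps affinely onto the correlation polytope $\conv\{\beta\beta^T:\beta\in\{0,1\}^r\}$. Its extension complexity is $2^{\Omega(r)}$ \cite{fmptw}, while $n+\log(1+\Lambda)+\log_2N=O(r^2)$.
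\end{proof}

\section{Applications in Information Theory}

Let $p=\{p_i\}$ and $q=\{q_i\}$ be discrete probability laws with positive entries. Their \emph{relative divergence of type $s$} is
$$
K_s(p\|q)=\frac{\sum p_i^sq_i^{1-s}-1}{s(s-1)}\qquad(s\ne0,1).
$$
The limiting cases are the Kullback--Leibler divergences $K_1(p\|q)=\sum p_i\log(p_i/q_i)$ and $K_0(p\|q)=K_1(q\|p)$. The orders $1/2$ and $2$ give multiples of the squared Hellinger distance and of the $\chi^2$-distance.

Particular inequalities between these quantities were derived in \cite{s2}. The totality of such inequalities is expressed by the joint range, which Harremo\"es and Vajda \cite{hv} determined for pairs of divergences. When the likelihood ratio is bounded, Theorem 2 gives a short linear description for any number of real orders. The description is exact if the logarithm of the ratio lies on a grid.

Fix real orders $s_1,\dots,s_n$ and a number $R>0$, and put $S=\max(1,|s_1|,\dots,|s_n|)$. Let $\mathcal R$ be the set of vectors
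$$
\big(K_{s_1}(p\|q),\dots,K_{s_n}(p\|q)\big)
$$
over all pairs with $|\log(p_i/q_i)|\le R$ for every $i$. For an integer $m\ge1$, let $\mathcal R_m\subset\mathcal R$ be the part that comes from pairs in which every $\log(p_i/q_i)$ is a multiple of $R/m$.

\medskip

{\bf Theorem 4} {\it The set $\mathcal R_m$ is a polytope, and
$$
\xc\mathcal R_m\le\big(n+SR+\log_2(2m)\big)^C .
$$
For $0<\varepsilon\le1/2$ there is a polytope $P\subset\mathcal R$ with
$$
\xc P\le\big(n+SR+\log_2(1/\varepsilon)\big)^C,
$$
such that every point of $\mathcal R$ is within $\varepsilon$ of $P$ in the maximum norm.}

\begin{proof}
Let $X$ take the value $p_i/q_i$ with probability $q_i$. Then $EX=1$, and every discrete law on $(0,\infty)$ with mean one arises in this way. We have $K_s=E\phi_s(X)$, where
$$
\phi_s(x)=\frac{x^s-1}{s(s-1)},\qquad\phi_0(x)=-\log x,\qquad\phi_1(x)=x\log x .
$$
In all cases $\phi_s''(x)=x^{s-2}$.

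Put $N=2m+1$ and $x_t=e^{R(t-m)/m}$ for $t=0,\dots,N-1$. As functions of $t$, both $x_t$ and the $\phi_{s_j}(x_t)$ lie in the span of
$$
1,\quad t,\quad e^{Rt/m},\quad te^{Rt/m},\quad e^{s_1Rt/m},\dots,e^{s_nRt/m}.
$$
This is a space of type $(n',3SR/N)$ with $n'\le n+4$. The set $\mathcal R_m$ is obtained from
$$
\conv\{(x_t,\phi_{s_1}(x_t),\dots,\phi_{s_n}(x_t)):t=0,\dots,N-1\}
$$
by setting the first coordinate equal to one. So Theorem 2 gives the first assertion.

Now let $X$ have mean one and values in $[e^{-R},e^R]$. Round it at random to one of the two neighbouring points $x_t$, in such a way that the conditional mean is preserved. This replaces $\phi_s$ by its piecewise linear interpolant. The gaps between the points $x_t$ are at most $Re^R/m$, and $\phi_{s_j}''\le e^{(S+2)R}$ on $[e^{-R},e^R]$. So each coordinate changes by at most $R^2e^{(S+4)R}/(8m^2)$.

It remains to take $P=\mathcal R_m$ with $m=\lceil Re^{(S+4)R/2}\varepsilon^{-1/2}\rceil$. For this choice $\log(2m)=O(SR+\log(1/\varepsilon))$.
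\end{proof}

\end{document}
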